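# Importance Ordering in Least Volume Autoencoders

Claude

*Autonomous unpublished manuscript*

## Abstract

Least Volume autoencoders rank and prune latent dimensions by their standard deviations (STDs). A dimension of small STD is known to be unimportant. We ask whether minimizing the penalty forces a dimension of large STD to be important, and prove that it does, for every dataset and every optimal nonlinear autoencoder. Under the naïve volume penalty with offset $\eta$, the guaranteed pruning error grows like $\sigma^{3/2}$ for an STD $\sigma$ below $\eta$. Far above $\eta$, it grows only like $\eta\sqrt{\log(\sigma/\eta)}$. The guarantee survives retraining the decoder, and it also covers groups of dimensions, labeled datasets and the $L_1$ penalty. Both rates are attained by global minimizers, the first on six points in the plane and the second on equidistant classes. For the pure volume ($\eta=0$), no bound in terms of the STD alone exists.

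## 1 Introduction

A low-dimensional representation is easier to use when it tells us what each coordinate is worth. PCA does this exactly: deleting a component of STD $\sigma_i$ raises the mean squared error by $\sigma_i^2$.

Chen, Diniz and Fuge (2024) seek this property in nonlinear autoencoders. Their *Least Volume* (LV) method keeps the decoder Lipschitz and penalizes the volume $\prod_i\sigma_i$, or its naïve version $\prod_i(\sigma_i+\eta)$. They prove that pruning is *safe*: with a 1-Lipschitz decoder, freezing dimension $i$ at its mean changes the reconstruction by at most $\sigma_i$.

But does a large STD certify anything? An encoder can stretch a useless dimension without violating any constraint, so only the minimization can prevent this. Chen et al. prove the resulting *importance ordering* for linear autoencoders. For nonlinear ones they give a heuristic and measured correlations. We therefore ask: **at a minimizer, how unimportant can a latent dimension of a given STD be?**

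Our answer has three parts.

1. We prove a converse of the safety theorem. Put $\ell=\log(1+\sigma_i/\eta)$, and let $m=\sum_j\sigma_j/(\sigma_j+\eta)$ be the effective latent dimension. At every minimizer, the mean squared effect of pruning dimension $i$ is at least
$$c\,\eta^2\,\frac{\ell^3}{(1+\ell)(m+\ell)},$$
where $c>0$ is universal. Under the $L_1$ penalty, the effect of pruning any set $P$ of dimensions lies between
$$c\,\frac{\|\sigma_P\|_1^3}{|P|\,\|\sigma\|_1}\qquad\text{and}\qquad\|\sigma_P\|_2^2 .$$

2. We show that the cubic power is necessary. Thus PCA's proportionality between variance and importance fails at global minimizers, even for planar data.

3. We show that the logarithm is necessary by solving the problem exactly for $k$ equidistant classes when $\eta\le c/\sqrt{\log k}$. The STD then overstates the importance exponentially.

**Outline.** Section 2 formulates the problem. Section 3 proves the lower bounds, and Section 4 proves their sharpness. Section 5 reviews related works, and Section 6 lists the findings and their limitations.

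## 2 The Importance Ordering Problem

Throughout, $|\cdot|$ is the Euclidean norm, and $c,C$ are positive universal constants that may change from line to line.

### 2.1 Autoencoders and Penalties

The output space $(X,d)$ is a Euclidean space, or a finite product of Euclidean spaces with the maximum of their distances. This covers LV and both labeled formulations of Chen et al. The dataset $\mathcal X$ is any topological space with a Borel probability measure.

**Definition 1 (Autoencoder).** An *autoencoder* is a continuous encoder $e:\mathcal X\to\mathbb R^n$ with finite second moments, together with a 1-Lipschitz decoder $g:\mathbb R^n\to X$. Its *reconstruction* is $\hat x=g(e(x))$, and $\sigma_i$ is the STD of $e_i(x)$.

A $K$-Lipschitz decoder reduces to this case on multiplying the code and $\eta$ by $K$. For $\eta\in(0,\infty]$, set
$$f(s)=\eta\log(1+s/\eta),\qquad F=\sum_i f(\sigma_i),\qquad M=\sum_i\sigma_if'(\sigma_i)=\sum_i\frac{\sigma_i}{1+\sigma_i/\eta},$$
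with $f(s)=s$ when $\eta=\infty$.

For finite $\eta$, the naïve volume penalty is $\prod_i(\sigma_i+\eta)^{1/n}=\eta\exp(F/(n\eta))$. Minimizing it therefore means minimizing $F$, and $M=\eta m$. For $\eta=\infty$, both $F$ and $M$ equal the $L_1$ penalty $\|\sigma\|_1$. In all cases $f$ is increasing, concave and subadditive, with $f(s)\le s$.

LV starts with many spare latent dimensions. Constant dimensions add nothing to $F$, so we leave $n$ free.

**Definition 2 (Optimality).** An autoencoder is *optimal* if no autoencoder with the same reconstruction has smaller $F$. It is *exact* if $\hat x=x$ on $\mathcal X$.

**Lemma 3 (Decodability).** *If an encoder $e'$ satisfies $|e'(x)-e'(x')|\ge d(\hat x,\hat x')$ for all $x,x'$, then some 1-Lipschitz decoder $g'$ satisfies $g'(e'(x))=\hat x$ for all $x$.*

*Proof.* The map $e'(x)\mapsto\hat x$ is well defined and 1-Lipschitz. By Kirszbraun's theorem (1934), a 1-Lipschitz map from a subset of one Euclidean space to another has a 1-Lipschitz extension to the whole space. Apply this to each factor of $X$. ∎

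Optimal autoencoders exist for every reconstruction of an $N$-point dataset with positive masses. Since $f(\sqrt{\cdot})$ is concave, rotating a code to its principal axes does not increase $F$. It thus suffices to consider centered codes in $\mathbb R^{N-1}$, where the feasible sublevel sets are compact.

### 2.2 How Should Importance Be Measured?

For a set $P$ of latent dimensions, let $\tilde x_P$ be the output of $g$ after those dimensions are frozen at their means.

**Definition 4 (Pruning Error and Importance).** The *pruning error* $\Pi(P)$ and the *importance* $I(P)$ are given by
$$\Pi(P)^2=\mathbb E\,d(\hat x,\tilde x_P)^2,\qquad I(P)^2=\inf_\gamma\mathbb E\,d\big(\hat x,\gamma(e_{P^c}(x))\big)^2,$$
where $\gamma:\mathbb R^{P^c}\to X$ ranges over all 1-Lipschitz maps.

Thus $I(P)$ is the error left after retraining the decoder. It is monotone in $P$, because $\gamma$ may ignore coordinates. The Lipschitz property of $g$ gives
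$$I(P)\le\Pi(P)\le\|\sigma_P\|_2. \tag{1}$$
The second inequality is the safety theorem of Chen et al. in mean-square form. We bound $I$ from below and, in the examples, $\Pi$ from above, so the results apply to both.

## 3 Theoretical Analysis of Importance Ordering

Picture a wide but unimportant dimension as a long strip of paper. Distant parts of the strip decode to nearly the same data, so the strip can be rolled into a coil whose layers are only slightly separated. If the coil has a smaller penalty, the strip was not optimal.

### 3.1 An Unimportant Dimension Can Be Rolled Up

**Lemma 5 (Coil).** *For each integer $p\ge2$ there is a continuous $s:\mathbb R\to\mathbb R^{3p+2}$ with*
$$|s(a)-s(b)|\ge\min(|a-b|,1),\qquad|s(a)|\le4(1+|a|)^{1/p}.$$

*Proof.* List the integers as $0,1,-1,2,-2,\dots$. When $j$ is the $N$th integer, choose $v_j\in\mathbb R^p$ of norm at most $N^{1/p}$, outside the open unit balls around the $N-1$ earlier choices. Comparing volumes shows that this is possible. The $v_j$ are 1-separated, and $|v_j|\le(2|j|+1)^{1/p}$.

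Let $u:\mathbb R\to\mathbb R^p$ equal $v_j$ on the plateau $[3j,3j+2]$ and be affine between plateaus. Put
$$s(a)=\big(\cos\tfrac{\pi a}2,\ \sin\tfrac{\pi a}2,\ u(a),\ u(a+1),\ u(a+2)\big).$$
Each of the last three blocks has norm at most $(5+5|a|)^{1/p}$, which gives the norm bound.

If $|a-b|\le2$, the first two coordinates contribute distance $2\sin(\pi|a-b|/4)\ge|a-b|$.

Suppose $|a-b|>2$. At most one of $a,a+1,a+2$ lies off the plateaus, and the same holds for $b$. Some shift therefore puts both on plateaus. These plateaus differ, so that block contributes distance at least 1. ∎

We must roll several dimensions at once, with a layer spacing that varies from sample to sample.

**Lemma 6 (Rolling Map).** *For integers $p\ge2$ and $q\ge1$ there is a continuous $\Phi:\mathbb R^q\times[0,\infty)\to\mathbb R^{17pq}$ with*
$$|\Phi(w,t)-\Phi(w',t')|\ge\min(|w-w'|,\,t+t'),$$
$$|\Phi(w,t)|\le C\,t^{1-1/p}(t+|w|)^{1/p}.$$

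*Proof.* **Unit spacing.** Kashin's theorem (1977) gives a universal $\kappa\in(0,1]$ and, for every $q$, linear forms $a_1,\dots,a_{2q}$ on $\mathbb R^q$ such that for all $v$,
$$\frac1{2q}\sum_ja_j(v)^2=|v|^2,\qquad\frac1{2q}\sum_j|a_j(v)|\ge\kappa|v|.$$
For $v\neq0$, let $\beta$ be the fraction of indices with $|a_j(v)|\ge\kappa|v|/2$. Cauchy–Schwarz gives $\kappa\le\kappa/2+\sqrt\beta$, so $\sqrt\beta\ge\kappa/2$. Define
$$\varphi(w)=\frac4{\kappa^2\sqrt{2q}}\,\big(s(a_j(w))\big)_{j\le2q}.$$
This map has at most $8pq$ coordinates. By Lemma 5, and Jensen's inequality for the second estimate,
$$|\varphi(w)-\varphi(w')|\ge\min(|w-w'|,1),\qquad|\varphi(w)|\le C(1+|w|)^{1/p}.$$

**Variable spacing.** Take a continuous $\chi:\mathbb R\to[0,1]$ that equals 1 on $[0,3]$ and is supported in $(-\frac12,\frac72)$. Put $r_j=2^{2j+4}$ for $j\in\mathbb Z$. For $t>0$ and $\nu\in\{0,1\}$, set
$$\Phi_\nu(w,t)=\sum_{j\equiv\nu\ (\mathrm{mod}\ 2)}\chi(\log_2t-2j)\,r_j\,\varphi(w/r_j).$$
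Let $\Phi=(3t,\Phi_0,\Phi_1)$, padded with zeros, and let $\Phi(w,0)=0$.

Each sum has at most one nonzero term, and for that term $t\le r_j\le23t$. This gives the norm bound, and hence continuity at $t=0$.

For the separation, assume $t\le t'$. If $t'\ge2t$, the first coordinate contributes $3(t'-t)\ge t+t'$. Otherwise take $j=\lfloor\frac12\log_2t\rfloor$. The $j$th cutoff equals 1 at both $t$ and $t'$, and $r_j\ge t+t'$. The corresponding block contributes at least $\min(|w-w'|,r_j)$. ∎

### 3.2 Must a Wide Latent Dimension Be Important?

**Theorem 7 (Reverse Safety).** *There is a universal $c_1>0$ with the following property. In any autoencoder, let $P$ be a set of $q\ge1$ dimensions whose STDs lie in $[\varsigma,2\varsigma]$, where $\varsigma>0$. Put*
$$A=qf(\varsigma),\qquad\ell=\log(1+\varsigma/\eta).$$
*Then either*
$$I(P)^2\ge c_1\frac{A^3}{q\,(1+\ell)(A+M)}, \tag{2}$$
*or another autoencoder has the same reconstruction, at most $17q\lceil2+\ell\rceil$ more latent dimensions, and a penalty $F$ smaller by at least $A/2$.*

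*In particular, (2) holds for every optimal autoencoder.*

*Proof.* Suppose (2) fails. Write $h=e_{P^c}$ and $w=e_P-\mathbb Ee_P$. Choose a 1-Lipschitz $\gamma$ such that the residual $r(x)=d(\hat x,\gamma(h(x)))$ has $\mathbb Er^2$ below the right side of (2). Set
$$p=\lceil2+\ell\rceil,\qquad\varepsilon=\frac A{2M},\qquad t(x)=\sqrt{1+1/\varepsilon}\;r(x).$$
Define the continuous encoder
$$e'(x)=\big(\sqrt{1+\varepsilon}\,h(x),\ \Phi(w(x),t(x))\big).$$

**The new code is decodable.** Take two samples, and write $\Delta$ for the difference of their values. The decoder $g$ gives
$$d(\hat x,\hat x')^2\le|\Delta h|^2+|\Delta w|^2,$$
while $\gamma$ gives
$$d(\hat x,\hat x')^2\le\big(|\Delta h|+r(x)+r(x')\big)^2\le(1+\varepsilon)|\Delta h|^2+\big(t(x)+t(x')\big)^2.$$
By Lemma 6, $|\Delta e'|^2$ is at least the smaller of these two bounds. Lemma 3 supplies a decoder.

**The coil is cheap.** Put $B=A/\sqrt{pq}$ and $\delta=\sqrt{6c_1}$, and assume $\delta\le1$. Since $p\le3(1+\ell)$,
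$$\mathbb Et^2\le\frac{A+2M}A\cdot\frac{c_1A^3}{q(1+\ell)(A+M)}\le\delta^2B^2.$$
Also $B\le\varsigma\sqrt q$ and $\mathbb E|w|^2\le4q\varsigma^2$. Lemma 6 and Hölder's inequality give
$$(\mathbb E|\Phi|^2)^{1/2}\le C(\delta B)^{1-1/p}(3\varsigma\sqrt q)^{1/p}\le C\sqrt\delta\,B\left(\frac{3\sqrt p\,\varsigma}{f(\varsigma)}\right)^{1/p}.$$
We have $\varsigma/f(\varsigma)\le\exp(\ell)\le\exp(p)$ and $3\sqrt p\le3^p$, so the last factor is at most 9.

By Cauchy–Schwarz, the STDs of the new coordinates sum to at most
$$\sqrt{17pq}\cdot9C\sqrt\delta\,B=9\sqrt{17}\,C\sqrt\delta\,A.$$
Choose $c_1$ so that this is at most $A/4$. As $f(s)\le s$, the coil contributes at most $A/4$ to the penalty.

**The penalty decreases.** By concavity of $f$, stretching $h$ costs at most
$$(\sqrt{1+\varepsilon}-1)M\le\varepsilon M/2=A/4.$$
Deleting $P$ saves at least $A$. The net saving is at least $A/2$. ∎

Taking $P=\{i\}$ and $\varsigma=\sigma_i$ gives the first bound in the introduction. Below the offset, the STDs in $P$ need not be comparable.

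**Corollary 8 (Two-Sided Ordering).** *In an optimal autoencoder, let $P$ be a nonempty set of dimensions with $0<\sigma_i\le\eta$. Then*
$$c\,\frac{\|\sigma_P\|_1^3}{|P|\,M}\le I(P)^2\le\Pi(P)^2\le\|\sigma_P\|_2^2 .$$

*Proof.* Put $S=\|\sigma_P\|_1$ and $a=S/(2|P|)$. For $j\ge0$, let
$$P_j=\{i\in P:2^ja\le\sigma_i<2^{j+1}a\},\qquad S_j=\|\sigma_{P_j}\|_1.$$
We have $\sum_jS_j\ge S/2$ and $\sum_j2^{-j/2}<4$. Hence $S_j\ge2^{-j/2}S/8$ for some $j$.

Apply Theorem 7 to this $P_j$ with $\varsigma=2^ja\le\eta$. Here $\ell\le1$, $f(\varsigma)\ge\varsigma/2$, and $S_j/4\le A\le S_j\le2M$. Therefore
$$I(P)^2\ge I(P_j)^2\ge c\,\varsigma S_j^2/M\ge c\,aS^2/M.$$
The upper bounds are (1). ∎

Two consequences follow for dimensions below the offset. First, dimension $i$ is strictly more important than dimension $j$ whenever $\sigma_j^2<c\sigma_i^3/M$. Second, a group of comparable dimensions that carries a fixed fraction of $\|\sigma\|_1$ has $I(P)^2\asymp\sum_{i\in P}\sigma_i^2$. For such groups, the PCA identity holds up to constants.

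### 3.3 What About the Training Objective?

Theorem 7 does not require a minimizer to exist. If $F$ is within $D$ of its infimum for the given reconstruction, then (2) holds whenever $A>2D$.

It also applies at a fixed latent dimension $n$. Consider a global minimizer of any reconstruction loss plus a positive multiple of the naïve volume penalty. Rolling leaves the reconstruction loss unchanged. Hence (2) holds as long as $17q\lceil2+\ell\rceil$ constant dimensions are available to hold the coil.

Finally, Chen et al. define *explained reconstruction* through the increase in loss. Our lower bounds pass to this quantity under the mean squared loss. Below, $x$ stands for the square-integrable target, including its label if there is one.

**Proposition 9.** *If $g$ minimizes $\mathbb E|g(e(x))-x|^2$ among 1-Lipschitz decoders, then*
$$\mathbb E|\tilde x_P-x|^2-\mathbb E|\hat x-x|^2\ge I(P)^2.$$

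*Proof.* The functions $g'\circ e$ with $g'$ 1-Lipschitz form a convex subset of $L^2$. It contains $\tilde x_P$, because freezing coordinates is 1-Lipschitz. Its nearest point to $x$ is $\hat x$, so $\mathbb E\langle\tilde x_P-\hat x,\hat x-x\rangle\ge0$. The left side is therefore at least $\mathbb E|\tilde x_P-\hat x|^2\ge\Pi(P)^2$. ∎

## 4 Sharpness of the Importance Ordering

Compared with (1), Theorem 7 is weaker in two situations: when a dimension carries a small share of $M$, and when its STD far exceeds $\eta$. Both losses are real.

### 4.1 Can the Exponent 3/2 Be Improved?

Consider a rare sample that almost fits on a latent line. Lifting it slightly off the line can be cheaper than stretching the line or moving the sample to its end. The lift buys very little extra distance, so undoing it does very little damage.

**Theorem 10.** *There are six-point datasets in $\mathbb R^2$, indexed by small $\mu>0$, with the following property. For every $\eta\in[2,\infty]$, every optimal exact autoencoder, with STDs sorted in decreasing order, satisfies*
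$$M\asymp1,\qquad\sigma_2\asymp\mu,\qquad I(\{2\})\asymp\Pi(\{2\})\asymp\mu^{3/2}.$$

Rescaling the data gives the same example for any other positive offset.

*Proof.* Give $u\in\{0,\pm1,\pm20\}$ the probabilities
$$\pi_{\pm1}=\tfrac14,\qquad\pi_{\pm20}=\tfrac1{1600},\qquad\pi_0=\tfrac12-\tfrac1{800}.$$
Then $\mathbb E_\pi u=0$, $\mathbb E_\pi u^2=1$ and $\mathbb E_\pi|u|\ge\frac12$.

Fix a sufficiently small universal angle $\theta>0$, and then let $\mu\to0$. Put $\lambda=3240\mu$ and $\delta=\lambda/\sin\theta$. The dataset has five *common* points and one *rare* point:
$$x_u=(u\cos\theta,\,|u|\sin\theta)\ \text{ of mass }(1-\mu)\pi_u,\qquad x_*=(0,-\delta)\ \text{ of mass }\mu.$$
The common points satisfy
$$\cos\theta\,|u-u'|\le|x_u-x_{u'}|\le|u-u'|,$$
with equality on the right for consecutive points. Moreover,
$$|x_*-x_u|^2=u^2+2\lambda|u|+\delta^2\ge(|u|+\lambda)^2. \tag{3}$$

**Step 1: a competitor.** Encode $x_u$ as $(u,0)$ and $x_*$ as $(0,H)$, where $H^2=40\lambda+\delta^2$. No distance decreases. The STDs are $\sqrt{1-\mu}$ and at most $b:=H\sqrt\mu=(360+o(1))\mu$.

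Since $f$ is subadditive and $f'\ge\frac12$ on $[0,2]$, an optimal code has
$$f(\|\sigma\|_1)\le F\le f(\sqrt{1-\mu})+b\le f(\sqrt{1-\mu}+2b).$$
Thus
$$\|\sigma\|_1\le\sqrt{1-\mu}+(720+o(1))\mu. \tag{4}$$

Write the optimal code as $(h,w)$, where $h$ is its first coordinate. Translate so that $h_0=0$ and $\mathbb E_\pi w=0$. Set
$$v^2=\mathbb E_\pi|w_u|^2,\qquad\tau_*^2=\mu(1-\mu)|w_*|^2,\qquad\tau^2=\sum_{i\ge2}\sigma_i^2=(1-\mu)v^2+\tau_*^2.$$
Note that $|w_u|\le40v$ for every common point.

**Step 2: the common points are straightened.** Codes are at least as far apart as their data, so
$$\sigma_1\|\sigma\|_1\ge\sum_i\sigma_i^2\ge(1-\mu)\cos^2\theta.$$
With (4), this gives $\tau\le\|\sigma\|_1-\sigma_1\le2\theta^2$ for small $\mu$. Distinct common points are at least 1 apart, so
$$|h_u-h_{u'}|\ge|x_u-x_{u'}|-C\tau^2\ge|u-u'|-C\theta^2. \tag{5}$$
On the other hand,
$$\operatorname{Var}_\pi h=\tfrac12\sum_{u,u'}\pi_u\pi_{u'}(h_u-h_{u'})^2\le\frac{\sigma_1^2}{1-\mu}\le1+O(\mu). \tag{6}$$
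As $\operatorname{Var}_\pi u=1$, each $|h_u-h_{u'}|$ is within $C\theta^2$ of $|u-u'|$. For small $\theta$ this makes $h_u$ monotone in $u$, and we may assume it increasing.

Summing the first inequality of (5) over consecutive points gives $h_u-h_{u'}\ge u-u'-C\tau^2$ for $u>u'$. Hence $\sigma_1\ge\sqrt{1-\mu}-C\tau^2$, and (4) yields $\tau-C\tau^2\le C\mu$. Since $\tau\le2\theta^2$, we conclude, using (6) again, that
$$\tau=O(\mu),\qquad h_u=u+O(\mu),\qquad\operatorname{Var}_\pi h\ge1-O(\mu^2).$$
In particular $M\asymp1$.

**Step 3: the rare point is lifted.** Let $\omega=\max_u|w_*-w_u|^2$. Then $\omega\le C\tau^2/\mu=O(\mu)$. By (3),
$$|h_*-h_u|\ge|u|+\lambda-\omega\qquad(u\ne0). \tag{7}$$
Taking $u=\pm20$ shows that either $h_*=O(\mu)$ or $|h_*|\ge40-O(\mu)$. In the second case, the identity
$$\sigma_1^2=(1-\mu)\operatorname{Var}_\pi h+\mu(1-\mu)(h_*-\mathbb E_\pi h)^2$$
gives $\sigma_1\ge\sqrt{1-\mu}+(800-o(1))\mu$, contradicting (4). So $h_*=O(\mu)$, and $h_u-h_*$ has the sign of $u$ for $u\neq0$.

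If $\omega\le\lambda/2$, then Cauchy–Schwarz and (7) give
$$\sqrt{\operatorname{Var}_\pi h}\ge\mathbb E_\pi[u(h_u-h_*)]\ge1+\lambda/4=1+810\mu.$$
This again contradicts (4). Therefore $\omega>\lambda/2$, and so $\tau\asymp\mu$.

**Step 4: the common points are barely lifted.** Form a new code as follows. Multiply $h$ by $1+Cv^2$. Replace $w$ by a single coordinate, equal to 0 at the common points and to $|w_*|+40v$ at the rare point. For $C$ large, no distance between codes decreases.

Put $S=\sum_{i\ge2}\sigma_i$. Optimality and subadditivity give $f(S)\le f(\tau_*)+Cv^2+C\sqrt\mu\,v$, and hence
$$(S-\tau)+(\tau-\tau_*)\le Cv^2+C\sqrt\mu\,v.$$
Both brackets are nonnegative, and $\tau-\tau_*\ge(1-\mu)v^2/(2\tau)\ge cv^2/\mu$. It follows that $v=O(\mu^{3/2})$ and $S-\tau=O(\mu^2)$.

From $\tau^2\le\sigma_2S$ we obtain
$$\sum_{i\ge3}\sigma_i=S-\sigma_2\le2(S-\tau)=O(\mu^2).$$
Thus $\sigma_2\asymp\mu$.

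**Step 5: pruning.** Freeze all of $w$ at its mean $\mu w_*$, which has norm $O(\mu^{3/2})$. Each common code moves by $O(\mu^{3/2})$. The rare code lands within $O(\mu)$ of the code of $x_0$, so it decodes to within $O(\mu)$ of $x_*$.

The mean squared error is therefore $O(\mu^3)+\mu\,O(\mu^2)$. Restoring dimensions $3,4,\dots$ changes the root-mean-square error by $O(\mu^2)$. Hence $\Pi(\{2\})=O(\mu^{3/2})$. Corollary 8 gives the matching lower bound. ∎

### 4.2 Equidistant Classes Line Up

One-hot labels are equidistant, so the next dataset is the simplest model of a labeled problem dominated by its labels.

**Theorem 11.** *There is a universal $c_2>0$ with the following property. Let the dataset consist of $k\ge2$ equally likely points at mutual distance 1, and let $\eta^2\log k\le c_2$. Then every optimal exact autoencoder has just one nonconstant latent dimension, whose values form an arithmetic progression of step 1.*

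*Proof.* The progression has STD $\sigma_L=\sqrt{(k^2-1)/12}$. Center an optimal code, sort its STDs in decreasing order, and put $G=F/\eta$. We may assume $\eta\le\frac12$. Optimality gives
$$\exp G\le1+\sigma_L/\eta\le k/\eta. \tag{8}$$
Hence $\eta^2G=o(1)$, where $o(1)$ now refers to $c_2\to0$, uniformly in $k$ and $\eta$.

**Step 1: only one dimension is wide.** Let $r\ge1$ be the least integer with $\sum_{i>r}\sigma_i^2\le\frac1{64}$. Suppose $r\ge2$, so that $\sum_{i\ge r}\sigma_i^2>\frac1{64}$.

The function $\psi(a)=\log(1+a)/a^2$ is positive and decreasing. Therefore
$$\eta^2G\ge\psi(\sigma_r/\eta)\sum_{i\ge r}\sigma_i^2\ge\psi(\sigma_r/\eta)/64,$$
which forces $\eta/\sigma_r=o(1)$. Each of the first $r$ dimensions then contributes at least 1 to $G$. So $r\le G$, and $\eta\sqrt r=o(1)$.

By Markov's inequality, at least $k/2$ codes $z$ satisfy both
$$\sum_{i>r}z_i^2\le\tfrac1{16},\qquad\sum_{i\le r}z_i^2/\sigma_i^2\le4r.$$
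Their projections to $\mathbb R^r$ are $\frac12$-separated. The open balls of radius $\frac14$ around these projections are disjoint and lie in the ellipsoid with semiaxes $4\sqrt r\,\sigma_i+\frac12$. Comparing volumes and using (8),
$$k\le2\prod_{i\le r}(2+16\sqrt r\,\sigma_i)\le\frac{2k}\eta\prod_{i\le r}b_i,\qquad b_i:=\frac{2\eta}{\sigma_i}+16\eta\sqrt r. \tag{9}$$
For small $c_2$, every $b_i$ is at most $\frac1{100}$.

The total variance is at least $(k-1)/(2k)\ge\frac14$. Thus $r\sigma_1^2\ge\frac19$, and $b_1\le22\eta\sqrt r$. Now (9) gives $1\le44\sqrt r\cdot100^{-(r-1)}$, which is false for $r\ge2$. Hence $r=1$.

**Step 2: the other dimensions vanish.** Write the codes as $(h_j,w_j)$ with $h_1\le\dots\le h_k$, and put $\tau^2=\mathbb E|w|^2\le\frac1{64}$. Unit separation implies
$$h_{j+1}-h_j\ge1-|w_{j+1}-w_j|^2\ge1-2|w_j|^2-2|w_{j+1}|^2.$$
So $h_j-h_i\ge j-i-4k\tau^2$ for $i<j$. Cauchy–Schwarz, applied to the covariance of $h_j$ with $j$, gives
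$$\sigma_1\sigma_L\ge\frac1{k^2}\sum_{i<j}(h_j-h_i)(j-i)\ge\sigma_L^2(1-8\tau^2)\ge\sigma_L^2(1-\tau).$$
Consequently
$$\exp G\ge(1+\sigma_1/\eta)(1+\tau/\eta)\ge(1+\sigma_L/\eta)(1-\tau)(1+2\tau).$$
This contradicts (8) unless $\tau=0$. All gaps are then at least 1, and the variance is least exactly when they all equal 1. ∎

**Remark 12 (The Logarithm Is Sharp).** Take $\eta^2=c_2/\log k$. The mean code is within $\frac12$ of some code, so $\Pi(\{1\})\le\frac32$, although $\sigma_1\asymp k$. Here $m\le1$ and $\ell\asymp\log k$, so Theorem 7 gives $I(\{1\})\ge c\eta\sqrt\ell\ge c$. Thus
$$I(\{1\})\asymp\Pi(\{1\})\asymp\eta\sqrt{\log(\sigma_1/\eta)}.$$

**Remark 13 (The Pure Volume).** The volume preorder of Chen et al. first minimizes the number of nonconstant dimensions and then the product of their STDs. The same progression is optimal for it. Shrinking the dataset by the factor $\sigma_L$ gives a minimizer with $\sigma_1=1$ and $\Pi(\{1\})\le6/k$. At $\eta=0$, therefore, no positive function of the STD bounds the importance from below.

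## 5 Related Works

The closest work is Chen et al. (2024), to whom the penalties, the pruning operation, the safety bound and the expectation of an ordering effect are due.

Other objectives are known to recover ordered principal components when the decoder is linear (Rippel et al., 2014; Bao et al., 2020). Zhan et al. (2026) combine a weighted variance penalty with an isometry term. Their ordering theorem is linear, and their nonlinear theorem concerns the isometry of the encoder. We know of no earlier lower bound on the pruning error in terms of the STD for nonlinear LV minimizers. Table 1 compares the guarantees.

**Table 1.** Proven guarantees for LV autoencoders.

| Result | Nonlinear AE? | Small STD ⇒ unimportant? | Large STD ⇒ important? |
|---|---|---|---|
| PCA equivalence (Chen et al.) | ✗ | ✓ | ✓ |
| Safety theorem (Chen et al.) | ✓ | ✓ | ✗ |
| Theorem 7 with (1) | ✓ | ✓ | ✓ |

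The rolling map combines familiar ideas. Coiling a line into a small ball goes back to analog coding (Shannon, 1949). Volumetric packings are used to build Lipschitz decoders by Petrova and Wojtaszczyk (2021). Embeddings of truncated Euclidean distances appear in Mendel and Naor (2004), and reusing coordinate blocks across scales goes back to Assouad (1983). Cohen et al. (2022) obtain decoders from Kirszbraun's theorem.

Theorem 11 contrasts with neural collapse, where class means form a regular simplex (Papyan et al., 2020). Low-rank bias is known to make the simplex suboptimal in deep unconstrained-feature models (Garrod and Keating, 2024). Those models have a different objective and decoder.

## 6 Conclusion

Minimizing the naïve volume or the $L_1$ penalty makes latent STD a provable indicator of importance, though a weaker one than in PCA.

- Below the offset, a dimension's importance lies between $c\sigma^{3/2}/\sqrt M$ and $\sigma$. The exponent $3/2$ is sharp.
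- Also below the offset, groups of comparable dimensions that carry a fixed share of $\|\sigma\|_1$ obey the PCA identity up to constants.
- Far above the offset, only $\eta\sqrt{\log(\sigma/\eta)}$ can be guaranteed. The offset was introduced to avoid vanishing gradients, but it also sets the range in which the STD is informative.

The results have three limitations.

- They concern global minimizers and near-minimizers over all continuous encoders, with spare latent dimensions available. They do not address local minima or fixed architectures.
- They measure mean squared error, as PCA does. The experiments of Chen et al. use mean distance, for which the sharp exponent may differ.
- The matching examples prune one dimension and have bounded effective dimension $m$. We have not shown that (2) is optimal jointly in $q$, $\ell$ and large $m$.
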